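\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\col}{\operatorname{col}}
\newcommand{\BB}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\RR}{\mathcal R}
\newcommand{\NN}{\mathcal N}
\newcommand{\ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Global Stable Inversion and the Limits of Preview in Invertible Nonlinear MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact tracking with a nonminimum-phase plant requires a bounded trajectory that produces the reference, and finding it requires information about the future. We study both requirements for square input-affine systems with globally regular inversion. If bounded trajectories obey an a priori bound in terms of their output derivatives and the steady-state map has nonzero Brouwer degree, then every smooth reference with bounded derivatives has a bounded lift, and the output-derivative map of every homogeneous assignment is onto. The references may be large, and the inverse dynamics may be nonhyperbolic and have finite escape times. Suppose also that the origin is a zero-output equilibrium, references that come to rest have unique bounded lifts, every state can be steered arbitrarily near the origin, and the linearizations along trajectories are controllable. We prove that finite preview then achieves arbitrarily small uniform tracking error, with state and input bounds independent of the error, if and only if no periodic reference has two disjoint repellers among its bounded lifts. For a family with scalar internal dynamics, the resulting error floor is computed exactly. It equals $1/2$ for a cubic plant that tracks with arbitrarily small error when the whole reference is known.
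\end{abstract}
\begin{IEEEkeywords}
Nonlinear systems, multivariable systems, stable inversion, nonminimum phase, preview, performance limitations.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{nversion} converts a desired output into the input that produces it. For nonlinear multivariable systems, the algorithms of Hirschorn \cite{Hirschorn} and Singh \cite{Singh} perform this conversion locally. A global theory must also control the internal motion, and minimum-phase estimates serve this purpose in \cite{LMS,Liberzon}. Liu \cite{Liu} recently showed that, under globally regular inversion, a finite-horizon state bound lets every compatible reference be lifted to a trajectory. He deduced that the output-derivative map of \cite{Liberzon} is onto, answering a question of Isidori \cite{Isidori} in that setting. His lifts are obtained by forward integration, and their boundedness for all time rests on a minimum-phase estimate.

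Unstable zero dynamics obstruct causal tracking \cite{Grizzle}. Stable inversion \cite{DCP,HuntMeyer} therefore seeks a bounded solution of the inverse dynamics on the whole time axis. The classical construction is a contraction argument for dynamics close to a hyperbolic linear system. Nonlocal results cover internal dynamics that split into forward and backward convergent parts \cite{Pavlov}, periodic references continued along a homotopy for certain classes of plants \cite{Consolini}, and contracting models with a linear all-pass factor \cite{Zhang}. The first question is whether all bounded references have bounded lifts when such structure is absent.

A bounded lift depends on the future of the reference, whereas a controller usually sees a finite window. For linear plants without imaginary zeros, the resulting loss vanishes as the window grows \cite{ZD99,Middleton}. Similar conclusions hold under the local hypotheses of stable inversion \cite{ZD07} and for plants with an exact linear embedding \cite{Pai}. The second question is whether a long but finite preview remains an adequate substitute for the whole future in the global nonlinear problem.

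We first prove that, under the inversion conditions of \cite{Liu}, two hypotheses give a bounded lift of every reference with bounded derivatives. One is an a priori bound on trajectories already known to be bounded. The other is that the steady-state map has nonzero degree. Both follow from weak uniform zero-state detectability, and both are unchanged by time reversal. They also imply that the output-derivative map is onto, even when the zero dynamics escape in finite time.

We then answer the second question for controllable plants whose stable inverse is unique on references that come to rest. Finite preview achieves arbitrarily small error, with fixed state and input bounds, exactly when no periodic reference makes the inverse dynamics bistable in backward time. In the bistable case, the controller must choose between two internal motions, and the correct choice can depend on an arbitrarily distant event. This limitation has no linear counterpart. It already occurs in a feedback linearizable plant with two states.

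The existence proof applies Leray--Schauder continuation, in the form used in \cite{CMZ}, to a version of the feedback recursion in \cite{Liu}. Topological methods for bounded solutions of differential equations are classical \cite{KZ,Ward}. The preview proof uses Conley's relation between chains and trapping regions \cite{Conley} and the pairwise merging argument for synchronizing automata \cite{Volkov}. The comparison of bounded and unbounded lookahead has also been studied for games on finite automata \cite{HKT}.

Sections~\ref{sec:setting} and~\ref{sec:main} give the hypotheses and results. Section~\ref{sec:existence} constructs bounded lifts, Section~\ref{sec:preview} proves the preview criterion, and Section~\ref{sec:examples} contains examples.

\noindent\textit{Notation.} The operator $\col$ stacks vectors, $D$ denotes a Jacobian, and $j^Ny\triangleq\col(y,\dot y,\ldots,y^{(N)})$. The supremum of $|v(t)|$ over $\R$ is $\|v\|$. The closed ball of radius $R$ about the origin is $\ball_R$, and $\NN_\delta(Y)$ is the closed $\delta$-neighborhood of a set $Y$. We fix a smooth nondecreasing function $\chi$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. The standard properties of topological degree are taken from \cite{Deimling}.

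\section{System Description and Assumptions}\label{sec:setting}
\subsection{System and inversion conditions}
Consider
\begin{equation}\label{eq:plant}
 \dot x=f(x)+G(x)u,\qquad y=h(x),
\end{equation}
with $x\in\R^n$, $u,y\in\R^m$, and $C^\infty$ coefficients. Inputs are smooth unless stated otherwise. No completeness is assumed.

Partition the output, after a fixed permutation, into possibly empty groups $y_{[k]}\in\R^{m_k}$, $1\le k\le K$. Put
\[
 \theta_\ell\triangleq\col\{y_{[j]}^{(i)}:1\le j\le i\le\ell\},\qquad d\triangleq\sum_k km_k,
\]
and let $\theta_k^-$ be $\theta_k$ with $y_{[k]}^{(k)}$ removed.

\begin{assumption}\label{ass:inv}
For some such partition, there are globally smooth functions $a_k,B_k,Q_{k,\ell}$ such that every trajectory satisfies
\begin{align}
 y_{[k]}^{(k)}&=a_k(x,\theta_k^-)+B_k(x,\theta_{k-1})u,\label{eq:top}\\
 y_{[k]}^{(\ell)}&=Q_{k,\ell}(x,\theta_\ell),\qquad 0\le\ell<k.\label{eq:low}
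\end{align}
The matrix $\BB(x,\theta_{K-1})\triangleq\col_kB_k$ is nonsingular for all values of its arguments.
\end{assumption}

By \cite[Lemma 1]{Liu}, this holds when modified inversion is globally regular, has a fixed row selection, and terminates at full input rank. A uniform vector relative degree is a special case.

A homogeneous assignment for a signal $e$ with values in $\R^m$ is a set of constant coefficient equations
\begin{equation}\label{eq:assign}
 e_{[k]}^{(k)}=\sum_{\ell<k}L_{k,\ell}\,e_{[k]}^{(\ell)}.
\end{equation}
For the derivative stack $\zeta\triangleq\col_k\col_{\ell<k}e_{[k]}^{(\ell)}\in\R^d$, these equations read $\dot\zeta=A\zeta$, $e=C\zeta$. The pair $(A,C)$ is block diagonal with companion blocks $(A_k,C_k)$.

\begin{lemma}\label{lem:feedback}
Under Assumption~\ref{ass:inv}, each assignment determines globally smooth maps $\alpha$ and $E$ with the following property. For any smooth $r$ and any trajectory, $e=y-r$ satisfies \eqref{eq:assign} on an interval if and only if $u=\alpha(x,j^Kr)$ there. In that case $\zeta=E(x,j^Kr)$.
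\end{lemma}

The proof is in Appendix~\ref{app:inv}. The map $T\triangleq E(\cdot,0):\R^n\to\R^d$ is the output-derivative map of \cite{Liberzon,Liu}.

\subsection{An a priori bound and the steady-state degree}
Let $\RR$ be the set of smooth references $r:\R\to\R^m$ that are bounded together with each derivative. A \emph{class} is a set
\[
 \CC=\{r\in\RR:\|r^{(i)}\|\le M_i\text{ for all }i\ge0\}
\]
with finite constants $M_i\ge0$. It is convex and invariant under time shifts. It is compact in the topology of locally uniform convergence of all derivatives, for which we fix a metric $\varrho$.

A \emph{bounded lift} of $r\in\RR$ is a trajectory on $\R$ with $\|x\|<\infty$ and $y=r$. Its input is bounded by Lemma~\ref{lem:feedback}.

\begin{assumption}\label{ass:bound}
For each class $\CC$ there is a finite $\Omega_\CC$ such that every bounded lift of every $r\in\CC$ satisfies $\|x\|\le\Omega_\CC$.
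\end{assumption}

This assumption does not assert that a lift exists, and it places no restriction on unbounded trajectories. Define the steady-state map
\[
 S(x,u)\triangleq\col\bigl(f(x)+G(x)u,\ h(x)\bigr)\in\R^{n+m}.
\]
Its zeros are constant lifts of $r=0$, so they form a compact set. Let $\deg S$ be its Brouwer degree at zero on a large ball.

\begin{assumption}\label{ass:deg}
The integer $\deg S$ is nonzero.
\end{assumption}

For example, $\deg S=\pm1$ if there is exactly one zero-output equilibrium and its linearization has no invariant zero at $s=0$. For a square invertible linear plant, Assumptions~\ref{ass:bound} and~\ref{ass:deg} say that there are no invariant zeros on the imaginary axis. Remark~\ref{rem:wud} derives both from weak uniform zero-state detectability \cite{LMS}, which is the estimate
\begin{equation}\label{eq:wud}
 |x(t)|\le\beta(|x(0)|,t)+\gamma\Bigl(\sup_{[0,t]}|j^Ny|\Bigr)
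\end{equation}
for some $N$, $\beta\in\mathcal{KL}$, and $\gamma\in\mathcal K_\infty$.

\subsection{Conditions for the preview problem}
The preview criterion uses two further conditions.

\begin{assumption}\label{ass:unique}
We have $f(0)=0$ and $h(0)=0$. Every $r\in\RR$ that vanishes for all sufficiently large $t$ has at most one bounded lift.
\end{assumption}

\begin{assumption}\label{ass:ctrl}
The linearization of \eqref{eq:plant} along any trajectory on $[0,1]$ is controllable on that interval. Every state can be steered into every neighborhood of the origin.
\end{assumption}

Assumption~\ref{ass:unique} makes stable inversion unambiguous for references that come to rest. Other references may have many bounded lifts. Assumption~\ref{ass:ctrl} holds for globally feedback linearizable plants.

\section{Main Results}\label{sec:main}
\subsection{Bounded lifts and surjectivity}
\begin{theorem}\label{thm:lift}
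Suppose Assumptions~\ref{ass:inv}--\ref{ass:deg} hold. Every $r\in\RR$ has a bounded lift. If $r$ has period $\omega$, a lift of period $\omega$ exists. Both conclusions remain true when Assumption~\ref{ass:bound} is imposed only on periodic lifts, including constant ones.
\end{theorem}

\begin{corollary}\label{cor:onto}
Under Assumptions~\ref{ass:inv}--\ref{ass:deg}, the map $T$ of every homogeneous assignment is onto.
\end{corollary}

This contains the surjectivity assertion of \cite[Cor. 1]{Liu}, which assumes \eqref{eq:wud}. It also covers plants that violate the finite-horizon bound of \cite[Th. 2]{Liu}. Unlike that theorem, it does not provide a smooth section.

For $L>0$, let $\CC_L$ consist of the members of $\CC$ that vanish on $(-\infty,L]$. We say that a measurable input \emph{tracks $r$ with bounds $(R,\eps)$} if the solution from $x(0)=0$ satisfies
\begin{equation}\label{eq:track}
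 |x(t)|+|u(t)|\le R,\qquad |y(t)-r(t)|\le\eps
\end{equation}
for all $t\ge0$. When the whole reference is known, the error can be made arbitrarily small.

\begin{corollary}\label{cor:exact}
Suppose Assumptions~\ref{ass:inv}--\ref{ass:deg} hold, $(x,u)=(0,0)$ is the only bounded lift of $r=0$, and the linearization there is controllable. Fix a class $\CC$. There is $R$ such that, for every $\eps>0$ and all sufficiently large $L$, each $r\in\CC_L$ can be tracked with bounds $(R,\eps)$ and with $y(t)=r(t)$ for $t\ge1$.

If $x_0$ can be steered into every neighborhood of the origin, then every $r\in\CC$ can be tracked exactly from $x_0$, with bounded state and input, after a time depending only on $x_0$ and $\CC$.
\end{corollary}

\subsection{Tracking with finite preview}
\begin{definition}
A \emph{policy with preview $L$} on $\CC$ assigns to each $r\in\CC_L$ an input whose restriction to $[0,t]$ depends only on the restriction of $r$ to $(-\infty,t+L]$. It has bounds $(R,\eps)$ if \eqref{eq:track} holds for all $r\in\CC_L$ and $t\ge0$.
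\end{definition}

The plant and its initial state are known, so this definition includes every deterministic feedback controller with preview $L$. Neither continuity nor finite memory is required.

Let $r$ have period $\omega$. Under Assumptions~\ref{ass:inv}--\ref{ass:deg}, the set
\[
 Z_r\triangleq\{x(0):x\text{ is a bounded lift of }r\}
\]
is nonempty and compact. The backward period map $\Pi:x(0)\mapsto x(-\omega)$ is a homeomorphism of $Z_r$.

\begin{definition}\label{def:bistable}
A periodic reference $r$ is \emph{bistable} if, for one of its periods, there are disjoint nonempty compact sets $V_1,V_2\subset Z_r$ such that $\Pi$ maps each $V_\nu$ into its interior relative to $Z_r$.
\end{definition}

In the terminology of \cite{Conley}, the forward period map has two disjoint repellers in $Z_r$. Constant references count as periodic.

\begin{theorem}\label{thm:preview}
Suppose Assumptions~\ref{ass:inv}--\ref{ass:ctrl} hold.
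\begin{enumerate}
\item If no periodic reference is bistable, then for every class $\CC$ there is $R$ such that, for every $\eps>0$, some policy with finite preview on $\CC$ has bounds $(R,\eps)$.
\item If some periodic reference is bistable, then there is a class $\CC$ with the following property. For every $R$ there is $\eps>0$ such that no policy on $\CC$ has bounds $(R,\eps)$, however long its finite preview.
\end{enumerate}
\end{theorem}

The two cases are exhaustive, so the criterion is necessary and sufficient. Corollary~\ref{cor:exact} applies in both. The obstruction in the second case is therefore caused only by the finiteness of the preview. The first case is an existence statement and gives no estimate of the required preview.

\section{Existence of Bounded Lifts}\label{sec:existence}
This section proves Theorem~\ref{thm:lift} and Corollary~\ref{cor:onto}.

\subsection{The inverse equation}
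Fix the Hurwitz assignment $(d/dt+1)^ke_{[k]}=0$, put $F\triangleq f+G\alpha$, and consider
\begin{equation}\label{eq:ode}
 \dot x=F(x,j^Kr(t)),\qquad r\in\RR.
\end{equation}
By Lemma~\ref{lem:feedback}, every trajectory with $y=r$ solves \eqref{eq:ode}. Conversely, take a solution that is bounded on some interval $(-\infty,t_0]$. Then $\zeta=E(x,j^Kr)$ is bounded there and solves $\dot\zeta=A\zeta$. Hence $\zeta=0$ and $y=r$. The bounded lifts are thus exactly the bounded solutions of \eqref{eq:ode} on $\R$.

We repeatedly use the following consequence of the Arzel\`a--Ascoli theorem. Suppose references in one class converge to $r$, and corresponding solutions of \eqref{eq:ode} are uniformly bounded on intervals that exhaust $\R$. Then a subsequence converges locally uniformly to a bounded lift of $r$.

\subsection{Computation of the degree}
Put $F_0\triangleq F(\cdot,0)$. Its zeros are the constant lifts of $r=0$ and form a compact set $Z^0$.

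\begin{lemma}\label{lem:degree}
The degrees on large balls satisfy $|\deg F_0|=|\deg S|$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:feedback} gives $DT\,F_0=AT$ and $h=CT$. Set $H(x)\triangleq-CA^{-1}DT(x)G(x)$. We first show that $\det H$ is nonzero and has one sign on $Z^0$.

Write $u=\alpha(x,0)+v$ and linearize at $x_*\in Z^0$. At this point $DT\,DF_0=A\,DT$, so the transfer matrix from $v$ to $y$ is
\[
 \mathsf P(s)=C(sI-A)^{-1}DT\,G,\qquad \mathsf P(0)=H(x_*).
\]
Linearize \eqref{eq:top} and insert the input $v_0e^{st}$ with the state response $(sI-DF_0)^{-1}Gv_0e^{st}$, for large real $s$. Since $\theta_k^-$ and $\theta_{k-1}$ involve only earlier groups, we obtain
\[
 \mathsf X(s)\mathsf P(s)=\BB(x_*,0)+O(1/s),
\]
where $\mathsf X$ is block lower triangular with diagonal blocks $s^kI_{m_k}$. Thus $s^d\det\mathsf P(s)\to\det\BB(x_*,0)$. The function
\[
 \det(sI-A)\det\mathsf P(s)=\det\begin{pmatrix}sI-A&-DT\,G\\ C&0\end{pmatrix}
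\]
is a polynomial with the same limit, so it is constant. At $s=0$ this gives $\det H(x_*)=\det\BB(x_*,0)/\det(-A)$. The right side has one sign because $\BB(\cdot,0)$ is nonsingular on $\R^n$.

In the coordinates $(x,v)$, the map $S$ is
\[
 \col\bigl(F_0+Gv,\ CA^{-1}DT\,(F_0+Gv)+Hv\bigr).
\]
Scaling the first term of the second block to zero does not change the zero set $Z^0\times\{0\}$. Near this set $H$ is invertible, so we can next scale $Gv$ to zero without creating zeros. It remains to compute the degree of $\col(F_0,Hv)$ near $Z^0\times\{0\}$. Counting preimages of $(c,0)$, where $c$ is a small regular value of $F_0$, gives $\operatorname{sgn}(\det H)\deg F_0$.
\end{proof}

\begin{remark}\label{rem:wud}
Suppose Assumption~\ref{ass:inv} and \eqref{eq:wud} hold. Moving the initial time to $-\infty$ gives $\|x\|\le\gamma(\|j^Nr\|)$ for bounded lifts, which implies Assumption~\ref{ass:bound}. The origin is globally asymptotically stable for $F_0$ by \cite[Lemma 5]{Liu}. An asymptotically stable equilibrium has index $(-1)^n$ \cite[Sec. 52]{KZ}, so $|\deg S|=1$. Assumptions~\ref{ass:inv}--\ref{ass:deg} are invariant under time reversal, so the same conclusions hold if \eqref{eq:wud} is satisfied in reversed time. In that maximum-phase case, a bounded lift vanishes once its reference is at rest. If $f(0)=0$ and $h(0)=0$, backward uniqueness for \eqref{eq:ode} then gives Assumption~\ref{ass:unique}.
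\end{remark}

\subsection{Continuation}
\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Let $r\in\CC$ have period $\omega$. For a continuous $\omega$-periodic function $x$ and $\lambda\in[0,1]$, put $g(t)\triangleq F(x(t),\lambda j^Kr(t))$, and let $\bar g$ be its mean. For $\mu\in[0,1]$, define
\[
 (\Phi_{\lambda,\mu}x)(t)\triangleq x(0)+\bar g+\mu\int_0^t(g(s)-\bar g)\,ds.
\]
This is a compact homotopy on the Banach space of continuous $\omega$-periodic functions. Its fixed points satisfy $\bar g=0$ and $\dot x=\mu g$.

Move $(\lambda,\mu)$ along the segments from $(1,1)$ to $(0,1)$ and then to $(0,0)$. For $\mu=1$, a fixed point is a periodic lift of $\lambda r\in\CC$. For $\lambda=0$ and $\mu>0$, the function $t\mapsto x(t/\mu)$ is a periodic lift of zero. For $\lambda=\mu=0$, a fixed point is a constant in $Z^0$. All fixed points along the path therefore satisfy $\|x\|\le\Omega_\CC$, and the Leray--Schauder degree of $I-\Phi_{\lambda,\mu}$ on a larger ball is constant.

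The operator $\Phi_{0,0}$ takes values in the constant functions, on which $I-\Phi_{0,0}=-F_0$. By the reduction property, the degree is $(-1)^n\deg F_0$. It is nonzero by Lemma~\ref{lem:degree}. Hence $r$ has a lift of period $\omega$.

For general $r\in\CC$, restrict $\chi(t+i+1)\chi(i+1-t)r(t)$ to $[-i-2,i+2]$ and extend it periodically. These references lie in one class and equal $r$ on $[-i,i]$. Their periodic lifts are uniformly bounded, so a subsequence converges to a bounded lift of $r$. Assumption~\ref{ass:bound} has been used only for periodic lifts.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:onto}]
We prescribe derivatives through a reference, as in \cite{Liu}. Given any assignment $(A,C)$ and $b\in\R^d$, choose $r\in\RR$ equal to $Ce^{At}b$ near $t=0$. The output of a bounded lift satisfies \eqref{eq:assign} near $0$ and has derivative stack $b$ at $0$. Lemma~\ref{lem:feedback}, applied with the zero reference, gives $T(x(0))=b$.
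\end{proof}

\section{The Criterion for Finite Preview}\label{sec:preview}
This section proves Corollary~\ref{cor:exact} and Theorem~\ref{thm:preview}. Assumptions~\ref{ass:inv}--\ref{ass:ctrl} are in force except in the proof of the corollary. A \emph{past lift} of $r$ is a bounded solution of \eqref{eq:ode} on $(-\infty,0]$.

\subsection{Small corrections and return to rest}
\begin{lemma}\label{lem:correct}
For every class $\CC$ and every $R$, there are $\delta_0,c>0$ with the following property. Let $x^0$ solve \eqref{eq:ode} in $\ball_R$ on $[0,1]$ for some $r\in\CC$, with input $u^0$. If $|p-x^0(0)|=\delta\le\delta_0$, then an input $u^0+v$ steers $p$ to $x^0(1)$ with
\[
 |x(t)-x^0(t)|+|v(t)|\le c\delta,\qquad 0\le t\le1.
\]
The correction $v$ is smooth and compactly supported in $(0,1)$. Each of its derivatives is bounded uniformly over the data.
\end{lemma}
\begin{proof}
The pairs $(r,x^0)$ form a compact set. Fix one of them. By controllability and density, there are $v_1,\ldots,v_n\in C_c^\infty(0,1)$ whose linearized responses at time $1$ are independent. Apply the implicit function theorem to the endpoint of $u^0+\sum_i\kappa_iv_i$. It gives coefficients $\kappa=O(\delta)$, uniformly for nearby pairs. Gronwall's inequality bounds $x-x^0$, and a finite cover makes the constants uniform.
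\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
As $L\to\infty$, the bounded lifts of references in $\CC_L$ tend to zero uniformly on $[0,1]$. Otherwise a limit would be a nonzero bounded lift of zero. Near the zero solution, the proof of Lemma~\ref{lem:correct} needs only controllability at the origin. It steers the origin onto a lift from Theorem~\ref{thm:lift} by time $1$, with an arbitrarily small correction. We then follow the lift.

For the second assertion, steer $x_0$ near the origin and use the same correction to reach it at some time $t_0$. Apply the first assertion to $\chi(t-L)r(t+t_0)$. These references lie in one class for all $L$ and all $r\in\CC$.
\end{proof}

\begin{lemma}\label{lem:rest}
For every class $\CC$ and every $R$, there is a class $\CC'$ with the following property. Each past lift of $r\in\CC$ with $|x(0)|\le R$ extends to a trajectory on $\R$ whose output lies in $\CC'$ and whose state and input vanish for large $t$.
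\end{lemma}
\begin{proof}
For $(r,p)\in\CC\times\ball_R$, let $u_{r,p}$ be the input of the local solution of \eqref{eq:ode} through $p$. Take $\delta_0$ from Lemma~\ref{lem:correct} for the zero solution. By Assumption~\ref{ass:ctrl}, some input $u_*$ steers $p$ into the interior of $\ball_{\delta_0}$ at a time $t_1>0$. Bounded changes of the input that are small in $L^1$ preserve this property. We may therefore take $u_*$ smooth and zero near $t_1$.

For a small fixed $\eta>0$ and all $(r',p')$ near $(r,p)$, the input
\[
 (1-\chi(t/\eta))\,u_{r',p'}(t)+\chi(t/\eta)\,u_*(t)
\]
also steers $p'$ into $\ball_{\delta_0}$. It smoothly continues any past lift of $r'$ ending at $p'$. Lemma~\ref{lem:correct} then brings the plant smoothly to rest. For $t\ge0$, each output derivative is bounded uniformly on this neighborhood of $(r,p)$. Finitely many such neighborhoods cover $\CC\times\ball_R$.
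\end{proof}

By Assumption~\ref{ass:unique}, the extended trajectory is the only bounded lift of its output. Thus a suitable future reference forces any given past lift.

\subsection{Bistability prevents accurate tracking}
The next lemma is proved in Appendix~\ref{app:inv}.

\begin{lemma}\label{lem:limit}
Let $(x_i,u_i)$ be trajectories with measurable inputs on intervals that exhaust $\R$. If $|x_i|+|u_i|\le R$ and their outputs converge locally uniformly to $r\in\RR$, then a subsequence of $x_i$ converges locally uniformly to a bounded lift of $r$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:preview}, part 2]
Let $r,\omega,V_1,V_2$ be as in Definition~\ref{def:bistable}. Choose $\eta>0$ so small that the sets $O_\nu\triangleq\NN_\eta(\Pi V_\nu)$ are disjoint and $O_\nu\cap Z_r\subset V_\nu$.

For $\nu=1,2$, take a bounded lift of $r$ with initial value in $\Pi V_\nu$. Use Lemma~\ref{lem:rest} to extend its past to a trajectory $x^\nu$ that comes to rest, and call the output $r^\nu$. Then $r^\nu=r$ on $(-\infty,0]$, and $x^\nu(-i\omega)\in\Pi V_\nu$ for all integers $i\ge0$. The references
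\begin{equation}\label{eq:test}
 \chi(t-L)\,r^\nu(t-k\omega),\qquad L>0,\quad k\in\mathbb N,
\end{equation}
lie in one class $\CC$ and vanish for $t\le L$.

Fix $R$. Say that a trajectory $\eps$-follows a reference on an interval if \eqref{eq:track} holds there. Two facts follow from Lemma~\ref{lem:limit}.

\emph{Propagation.} There are $\eps_0>0$ and an integer $k_0\ge1$ such that any trajectory that $\eps_0$-follows $r$ on $[-k_0\omega,k_0\omega]$ satisfies
\[
 x(0)\in O_\nu\ \Longrightarrow\ x(-\omega)\in O_\nu.
\]
Otherwise a limit is a bounded lift of $r$ with $x(0)\in O_\nu$ and with $x(-\omega)$ at distance at least $\eta$ from $\Pi V_\nu$. This is impossible because $O_\nu\cap Z_r\subset V_\nu$.

\emph{Forcing.} There are $\eps\in(0,\eps_0]$ and an integer $k_1\ge k_0$ such that any trajectory that $\eps$-follows $r^\nu$ on $[-k_1\omega,k_1\omega]$ satisfies $x(-k_0\omega)\in O_\nu$. Otherwise a limit is a bounded lift of $r^\nu$ different from $x^\nu$, contrary to Assumption~\ref{ass:unique}.

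Suppose a policy with preview $L$ has bounds $(R,\eps)$. Choose integers $j,k$ with
\[
 (j-k_0)\omega\ge L+1,\qquad (k-k_1)\omega\ge j\omega+L.
\]
Consider the response to \eqref{eq:test}. By forcing, its state at time $(k-k_0)\omega$ lies in $O_\nu$. The reference equals $r$ on $[L+1,k\omega]$, so repeated propagation shows that the state at time $j\omega$ lies in $O_\nu$. The two references agree up to time $k\omega\ge j\omega+L$. They therefore produce the same state at time $j\omega$, which contradicts $O_1\cap O_2=\emptyset$.
\end{proof}

\subsection{Endpoints of past lifts}
Fix a class $\CC$. Let $\CC^+$ be a class containing $(1-\chi)r+\chi r'$ for all $r,r'\in\CC$, and put $R_0\triangleq\Omega_{\CC^+}+2$. Define
\begin{align*}
 W(r)&\triangleq\{x(0):x\text{ is a past lift of }r\},\\
 \Gamma(r)&\triangleq W(r)\cap\ball_{R_0}.
\end{align*}
These sets depend only on the past of $r$. For $r\in\CC^+$, they are nonempty by Theorem~\ref{thm:lift}.

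\begin{lemma}\label{lem:past}
The following hold for references in $\CC^+$.
\begin{enumerate}
\item The past lifts ending in $\Gamma(r)$ have a common bound $R_1$, and $\{(r,p):p\in\Gamma(r)\}$ is compact.
\item There is $\tau\ge1$ such that these lifts lie in $\ball_{R_0-1}$ for $t\le-\tau$. For $r=0$, they tend to zero uniformly as $t\to-\infty$.
\item For each $\eta>0$, we have $\Gamma(r)\subset\NN_\eta(W(r'))$ whenever $\varrho(r,r')$ is sufficiently small, uniformly in $r,r'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:rest} and Assumption~\ref{ass:bound} give $R_1$. A limit of past lifts with this bound is a past lift, which proves compactness.

If the first claim of part 2 failed, shifts by times tending to $-\infty$ would converge along a subsequence to a bounded lift of a reference in $\CC^+$ with norm at least $\Omega_{\CC^+}+1$. If the second failed, they would converge to a nonzero bounded lift of zero. Both are excluded.

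Suppose part 3 fails. By compactness there are $r^i\to r$, $\hat r^i\to r$, and $p^i\to p\in\Gamma(r)$ such that $p^i$ has distance greater than $\eta$ from $W(\hat r^i)$. Extend the past lift through $p$ to a trajectory $\bar x$ that comes to rest, with output $\bar r$. The references
\[
 \bar r+(1-\chi)(\hat r^i-r)
\]
lie in one class, converge to $\bar r$, and equal $\hat r^i$ on $(-\infty,0]$. They have uniformly bounded lifts by Theorem~\ref{thm:lift}. Every limit of these lifts equals $\bar x$ by Assumption~\ref{ass:unique}. Their values at time $0$ lie in $W(\hat r^i)$ and converge to $p$, a contradiction.
\end{proof}

\subsection{Postponing the choice of a lift}
For $r\in\CC^+$ and integers $j$, write $r_j\triangleq r(\cdot+j\tau)$ and $\Gamma_j\triangleq\Gamma(r_j)$. Solving \eqref{eq:ode} backward from time $j\tau$ to time $(j-1)\tau$ defines
\[
 \Psi_j:\Gamma_j\longrightarrow\Gamma_{j-1}\cap\ball_{R_0-1}.
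\]
By Lemma~\ref{lem:past}, $\Psi_j(p)$ is uniformly continuous as a function of $(r_j,p)$. A \emph{$\delta$-chain} is a finite sequence $p_j\in\Gamma_j$ with
\[
 |p_{j-1}-\Psi_j(p_j)|\le\delta.
\]
Every chain can be extended backward. The next lemma provides one state from which all later choices remain available.

\begin{lemma}\label{lem:hub}
Suppose no periodic reference is bistable. For each $\delta\in(0,1]$ there is an integer $J$ such that, for every $r\in\CC$, some point of $\Gamma_{-J}$ is joined by $\delta$-chains to every point of $\Gamma_0$.
\end{lemma}
\begin{proof}
We first show that there is $J_1$, independent of $r\in\CC$, such that any two points of $\Gamma_0$ are reached by $\delta$-chains from a common point of $\Gamma_{-J_1}$. Suppose instead that for arbitrarily large $J_1$ there are $r\in\CC$ and $p^1,p^2\in\Gamma_0$ without such a point.

\emph{Separated sets.} For $\nu=1,2$, put $X_0^\nu\triangleq\{p^\nu\}$ and
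\[
 Y_{j-1}^\nu\triangleq\Psi_j(X_j^\nu),\qquad
 X_{j-1}^\nu\triangleq\Gamma_{j-1}\cap\NN_\delta(Y_{j-1}^\nu).
\]
These sets are compact and nonempty, and $X_j^\nu$ consists of the points of $\Gamma_j$ joined to $p^\nu$. Hence $X_j^1\cap X_j^2=\emptyset$ for $-J_1\le j<0$. Since $Y_j^\nu\subset X_j^\nu$, it follows that
\begin{equation}\label{eq:sep}
 |p-p'|>\delta,\qquad p\in Y_j^1,\quad p'\in Y_j^2.
\end{equation}

\emph{A periodic reference.} The triples $(Y_j^1,Y_j^2,r_j)$ lie in a fixed compact metric space, with the Hausdorff metric on the first two factors. As $J_1\to\infty$, we can therefore choose $-J_1\le a<b<0$ such that $b-a\to\infty$ and the distance between the triples at $a$ and $b$ tends to zero. Put $\omega\triangleq(b-a)\tau$. On $[a\tau,b\tau]$, define
\[
 \tilde r(t)\triangleq(1-\chi(t-a\tau))\,r(t+\omega)+\chi(t-a\tau)\,r(t),
\]
and extend with period $\omega$. The extension is smooth and belongs to $\CC^+$.

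Fix $t_0\ge1$ and let $\omega>t_0+1$. The difference $\tilde r-r$ vanishes on $[a\tau+1,b\tau]$. On $[a\tau-t_0,a\tau+1]$ it is a translate of $(1-\chi)(r_b-r_a)$, and on $[b\tau,b\tau+t_0]$ it is a translate of $\chi(r_a-r_b)$. Since $\varrho(r_a,r_b)\to0$ and $t_0$ is arbitrary,
\begin{equation}\label{eq:close}
 \max_{a\le j\le b}\varrho(\tilde r_j,r_j)\longrightarrow0.
\end{equation}

\emph{Trapping sets.} Use tildes for the objects associated with $\tilde r$, and set
\[
 \tilde X_j^\nu\triangleq\tilde\Gamma_j\cap\NN_{\delta/2}(Y_j^\nu),\qquad a\le j\le b.
\]
For large $J_1$, these compact sets are nonempty by \eqref{eq:close}, Lemma~\ref{lem:past}(3), and $Y_j^\nu\subset\ball_{R_0-1}$. The same lemma shows that each $\tilde p\in\tilde X_j^\nu$ is within $o(1)$ of a point $p\in W(r_j)$, uniformly in $j$ and $\tilde p$. For large $J_1$, this point lies in $\NN_\delta(Y_j^\nu)\subset\ball_{R_0}$ and hence in $X_j^\nu$. Uniform continuity then gives $|\tilde\Psi_j(\tilde p)-\Psi_j(p)|\le\delta/8$. Consequently, for $a<j\le b$,
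\[
 \tilde\Psi_j(\tilde X_j^\nu)\subset\tilde\Gamma_{j-1}\cap\NN_{\delta/8}(Y_{j-1}^\nu)\subset\tilde X_{j-1}^\nu.
\]
We may also assume $Y_a^\nu\subset\NN_{\delta/8}(Y_b^\nu)$. Since $\tilde\Gamma_a=\tilde\Gamma_b$, the map $\Pi\triangleq\tilde\Psi_{a+1}\circ\cdots\circ\tilde\Psi_b$ satisfies
\begin{equation}\label{eq:trap}
 \Pi(\tilde X_b^\nu)\subset\tilde\Gamma_b\cap\NN_{\delta/4}(Y_b^\nu).
\end{equation}

The set $Z\triangleq Z_{\tilde r_b}$ lies in $\tilde\Gamma_b$, and $\Pi$ restricts to its backward period map. Put $V_\nu\triangleq Z\cap\tilde X_b^\nu$. The compact sets $\Pi^i(\tilde X_b^\nu)$, $i\ge0$, are nested, so they have a common point. The solution through that point is bounded by $R_1$ on all of $\R$. Thus $V_\nu$ is nonempty. By \eqref{eq:sep}, $V_1$ and $V_2$ are disjoint, and by \eqref{eq:trap}, each is mapped into its relative interior. Hence $\tilde r_b$ is bistable. This contradiction proves that $J_1$ exists.

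\emph{Merging all points.} A maximal $\delta$-separated subset of $\Gamma_{-1}$ has at most $q$ points, where $q$ depends only on $n,R_0,\delta$. Every point of $\Gamma_0$ has a predecessor in this subset. Going back $J_1$ steps, replace two of its points by a common predecessor and move the others by the maps $\Psi_j$. This reduces their number by at least one. Since $\CC$ is shift invariant, the step can be repeated. Thus $J=1+(q-1)J_1$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:preview}, part 1]
Take $\delta_0,c$ from Lemma~\ref{lem:correct} for $\CC$ and $R_1$. Let $0<\delta\le\min\{\delta_0,1\}$, and take $J$ from Lemma~\ref{lem:hub}. Every larger $J$ also works. By Lemma~\ref{lem:past}(2), we can increase $J$ so that the origin has the property in Lemma~\ref{lem:hub} for $r=0$. Put $L\triangleq2J\tau$.

Let $r\in\CC_L$. For each $i\ge0$, choose $p_{iJ}\in\Gamma_{iJ}$ joined to every point of $\Gamma_{(i+1)J}$. Make this choice a function of the restriction of $r$ to $(-\infty,(i+1)J\tau]$, which determines all the sets and maps involved. Since $r$ vanishes up to time $L$, we can take $p_0=0$.

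At time $iJ\tau$, the preview determines both $p_{iJ}$ and $p_{(i+1)J}$. Using only this information, choose a $\delta$-chain between them. On each interval $[j\tau,(j+1)\tau]$ of this block, the solution of \eqref{eq:ode} ending at $p_{j+1}$ has output $r$, lies in $\ball_{R_1}$, and starts within $\delta$ of $p_j$. Use Lemma~\ref{lem:correct} to steer $p_j$ onto this solution in unit time, and then follow it to $p_{j+1}$.

This defines a policy with preview $L$ and piecewise smooth inputs. Its state and input stay within $c\delta$ of those of an exact lift in $\ball_{R_1}$. They are therefore bounded independently of $\delta$, and the tracking error is $O(\delta)$. Choosing $\delta$ small completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Verifying the a priori bound}
The finite-horizon bound of \cite[Assumption 3]{Liu} states that $|x(t)|$ is bounded in terms of upper bounds for $t$, $|x(0)|$, and $\sup_{[0,t]}|j^Ny|$. Together with a storage function of arbitrary sign, it implies Assumption~\ref{ass:bound}.

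\begin{proposition}
Suppose the finite-horizon bound holds. If there are a $C^1$ function $V:\R^n\to\R$ and $\sigma_1,\sigma_2\in\mathcal K_\infty$ such that $\dot V\le\sigma_2(|j^Ny|)-\sigma_1(|x|)$ along all trajectories, then Assumption~\ref{ass:bound} holds.
\end{proposition}
\begin{proof}
Consider a bounded lift with $\|j^Ny\|\le M$, and put $R\triangleq\sigma_1^{-1}(\sigma_2(M)+1)$. Outside $\ball_R$ we have $\dot V\le-1$. Since $V(x(t))$ is bounded, every excursion from $\ball_R$ has two finite endpoints. Its duration is therefore at most $2\max_{\ball_R}|V|$. The finite-horizon bound applies to each excursion.
\end{proof}

\subsection{A multivariable plant with saddle zero dynamics}
Let $\phi:\R\to\R$ be smooth, with
\begin{equation}\label{eq:phi}
 z\phi(z)>0\ \ (z\ne0),\quad \phi'(0)>0,\quad \lim_{|z|\to\infty}|\phi(z)|=\infty.
\end{equation}
Consider
\begin{equation}\label{eq:mimo}
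\begin{aligned}
 \dot y_1&=u_1,\qquad \dot y_2=\xi+zu_1,\qquad \dot\xi=u_2,\\
 \ddot z&+3\dot z=\phi(z)+y_2,
\end{aligned}
\end{equation}
with state $(y_1,y_2,\xi,z,\dot z)$. The outputs have no vector relative degree. The identities
\[
 \dot y_2=\xi+z\dot y_1,\qquad \ddot y_2=u_2+\dot z\dot y_1+z\ddot y_1
\]
verify Assumption~\ref{ass:inv} with $\BB=I_2$.

For a bounded lift, a limit of time shifts attains the supremum of $z$. At that time $\dot z=0$ and $\ddot z\le0$, so $\phi(\sup z)\le\|y_2\|$. Similarly, $\phi(\inf z)\ge-\|y_2\|$. This bounds $z$. The last equation in \eqref{eq:mimo} then bounds $\dot z$, and $\xi=\dot y_2-z\dot y_1$. Thus Assumption~\ref{ass:bound} holds, and zero has only the zero bounded lift. The only zero of $S$ is nondegenerate, which gives Assumption~\ref{ass:deg}. The signals $y_1,z$ can be chosen freely and determine the other variables successively. The same is true for every linearization, so Assumption~\ref{ass:ctrl} holds.

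Suppose now that $\phi'\ge-9/4$. The difference $\Delta$ between the $z$ components of two bounded lifts of one reference satisfies $\ddot\Delta+3\dot\Delta=c(t)\Delta$ with $c\ge-9/4$. Hence
\begin{equation}\label{eq:convex}
 w\triangleq e^{3t/2}\Delta,\qquad \ddot w=(c+9/4)w.
\end{equation}
The function $w^2$ is convex and tends to zero as $t\to-\infty$. If the reference comes to rest, both lifts approach the origin along the stable manifold of a saddle whose stable exponent is less than $-3$. Then $w\to0$ as $t\to+\infty$, so $w=0$. This verifies Assumption~\ref{ass:unique}.

If $\phi$ is strictly increasing, the maximum argument applied to $\Delta$ shows that each $Z_r$ is a point. The first case of Theorem~\ref{thm:preview} applies. In contrast, take
\begin{equation}\label{eq:cubic}
 \phi(z)=2z^3-9z^2+12z,
\end{equation}
which satisfies \eqref{eq:phi} and $\phi'\ge-3/2$. For the constant reference $r=(0,-9/2)$, the internal equation has a sink at $z=3/2$ and saddles at $z=(3\pm\sqrt3)/2$. Applying \eqref{eq:convex} to $\Delta=\dot z$ shows that $\dot z$ never vanishes on a nonconstant bounded solution. The uniqueness argument above shows that such a solution cannot converge to a saddle. It therefore moves strictly toward $3/2$. The sets $Z_r\cap\{z\le1\}$ and $Z_r\cap\{z\ge2\}$ show that $r$ is bistable, so the second case applies.

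For \eqref{eq:cubic} and zero output, the region $\{z\ge z_0,\ \dot z\ge z^2/2\}$ is forward invariant when $z_0$ is large. Its solutions escape in finite time. Thus the finite-horizon bound of \cite{Liu} fails, while Corollary~\ref{cor:onto} shows that $T$ is onto for every assignment.

\subsection{The exact error floor in a scalar family}
Let $\phi$ satisfy \eqref{eq:phi}, and consider
\begin{equation}\label{eq:scalar}
 \dot z=\phi(z)+y,\qquad \dot y=u.
\end{equation}
This plant is globally feedback linearizable. The maximum argument gives Assumption~\ref{ass:bound}, and $|\deg S|=1$. A bounded lift vanishes once its reference is at rest. Thus Assumptions~\ref{ass:inv}--\ref{ass:ctrl} hold. Define
\[
 \eps_*\triangleq\tfrac12\sup_{z_1\le z_2}\bigl(\phi(z_1)-\phi(z_2)\bigr).
\]

\begin{proposition}\label{prop:floor}
If $\eps>\eps_*$, then on every class some policy with finite preview has bounds $(R,\eps)$ for some $R$. If $\eps<\eps_*$, there is a class on which no policy with finite preview keeps $z$ bounded and $|y-r|\le\eps$, regardless of the size of its inputs.
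\end{proposition}
\begin{proof}
Let $\eps<\eps_*$. Choose $z_1<z_2$ and a constant $c$ with
\[
 \phi(z_1)+c>\eps,\qquad \phi(z_2)+c<-\eps.
\]
Given $L$, take two references in $\CC_L$ that agree until $t_0+L$ and equal $c$ on $[t_0,t_0+L]$. Afterward, the first increases to a large positive constant and the second decreases to a large negative constant. One class $\CC$ serves for all $L$. For the first reference, $\{z\ge z_1\}$ is forward invariant after $t_0$, and eventually $\dot z\ge1$ on it. Boundedness therefore requires $z(t_0)<z_1$. The second reference similarly requires $z(t_0)>z_2$. A policy with preview $L$ gives the same $z(t_0)$ for both, a contradiction.

Let $\eps>\eps_*$. The function
\[
 \tfrac12\Bigl(\sup_{s\le z}\phi(s)+\inf_{s\ge z}\phi(s)\Bigr)
\]
is continuous, nondecreasing, zero at $z=0$, and within $\eps_*$ of $\phi$. Approximate it uniformly by a smooth $\psi$ with $\psi'>0$, $\psi(0)=0$, and $\sup|\psi-\phi|<\eps$. Following the idea of output redefinition \cite{GH}, put $\tilde y\triangleq y+\phi(z)-\psi(z)$. After a state-dependent shift of the input, the plant with output $\tilde y$ is \eqref{eq:scalar} with $\psi$ in place of $\phi$. Its bounded lifts are unique because $\psi'>0$. Theorem~\ref{thm:preview} makes $|\tilde y-r|$ arbitrarily small, and hence gives $|y-r|\le\eps$.
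\end{proof}

For \eqref{eq:cubic}, $\eps_*=(\phi(1)-\phi(2))/2=1/2$. Corollary~\ref{cor:exact} gives arbitrarily small error when the whole reference is known. No finite preview guarantees an error below $1/2$.

\subsection{Why the degree and uniqueness conditions are needed}
The plant $\dot z=z^2+y$, $\dot y=u$ satisfies Assumptions~\ref{ass:inv} and~\ref{ass:bound} and has $\deg S=0$. The reference $r=1$ has no bounded lift. Thus Assumption~\ref{ass:deg} cannot be removed from Theorem~\ref{thm:lift}.

Next, let $\phi$ satisfy \eqref{eq:phi}, and suppose $\phi=c$ has exactly five roots, all simple. The minimum-phase plant $\dot z=-\phi(z)+y$, $\dot y=u$ satisfies every hypothesis except Assumption~\ref{ass:unique}. The second and fourth roots are disjoint repellers for $r=c$. Nevertheless, $u=\dot r$ tracks exactly from rest with bounded state. Thus Assumption~\ref{ass:unique} cannot be removed from Theorem~\ref{thm:preview}.

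\section{Conclusion}
Under globally regular inversion, an a priori bound and a nonzero steady-state degree give a bounded lift of every reference with bounded derivatives. They also make the output-derivative map onto. If references that come to rest have unique lifts and the stated controllability conditions hold, finite preview achieves arbitrarily small error with fixed state and input bounds exactly when no periodic reference is bistable. Hence the existence of a global stable inverse does not guarantee that finite preview can approach its accuracy. A criterion without the uniqueness assumption, and estimates of the required preview, are not obtained here.

\appendices
\section{Supporting Inversion Lemmas}\label{app:inv}
\subsection{Proof of Lemma~\ref{lem:feedback}}
We add reference terms to the recursion of \cite[Appendix A]{Liu}. Let $\mathbf j=(\mathbf j^0,\ldots,\mathbf j^K)$ stand for the reference jet. For the nonempty groups in increasing order, define functions of $(x,\mathbf j)$ by
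\begin{align*}
 E_k&\triangleq\col_{0\le\ell<k}\bigl[Q_{k,\ell}(x,\Theta_\ell)-\mathbf j_{[k]}^\ell\bigr],\\
 \Theta_{k,i}&\triangleq\mathbf j_{[k]}^i+C_kA_k^iE_k,\qquad k\le i\le K.
\end{align*}
Here $\Theta_\ell$ and $\Theta_k^-$ arise from $\theta_\ell$ and $\theta_k^-$ by replacing $y_{[j]}^{(i)}$ with $\Theta_{j,i}$. The definition of $E_k$ uses only earlier groups. Put $E\triangleq\col_kE_k$ and
\[
 \alpha\triangleq\BB(x,\Theta_{K-1})^{-1}\col_k\bigl[\Theta_{k,k}-a_k(x,\Theta_k^-)\bigr].
\]

Consider a trajectory satisfying either condition of the lemma, and set $\mathbf j=j^Kr$. Suppose that each $e_{[j]}$ with $j<k$ satisfies its assigned equation and has derivative stack $E_j$. Then $y_{[j]}^{(i)}=\Theta_{j,i}$ for these groups. By \eqref{eq:low}, $E_k$ is the derivative stack of $e_{[k]}$. The assigned equation for $e_{[k]}$ therefore reads $y_{[k]}^{(k)}=\Theta_{k,k}$. By \eqref{eq:top}, it is equivalent to $B_k(x,\Theta_{k-1})(u-\alpha)=0$. One of these two equations holds by hypothesis, so both hold. Induction and nonsingularity of $\BB$ prove the lemma.\hfill$\square$

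\subsection{Proof of Lemma~\ref{lem:limit}}
Along a subsequence, the states converge locally uniformly and the inputs converge weak-$*$ on bounded intervals. Since \eqref{eq:plant} is affine in $u$, the limit $(x,u)$ is a bounded trajectory with measurable input and smooth output $y=r$. It remains to show that $u$ agrees almost everywhere with a smooth function.

We prove by induction on $\ell$ that \eqref{eq:low} holds everywhere for orders at most $\ell$ and that \eqref{eq:top} holds almost everywhere for $k\le\ell$. The case $\ell=0$ is $y=h(x)$. Assume the claim for some $\ell<K$. Choose $t_0$ at which $\dot x=f+Gu$ and \eqref{eq:top} holds for $k\le\ell$. Almost every time has these properties.

The first $\ell$ block rows of $\BB$ have full row rank. Hence the equations \eqref{eq:top} for $k\le\ell$, with the derivatives of $y$ inserted, have a smooth solution $u=\kappa(t,x)$ with $\kappa(t_0,x(t_0))=u(t_0)$. Let $\tilde x$ be the smooth trajectory of this feedback through $x(t_0)$, with output $\tilde y$.

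Successively for $k\le\ell$, we have $\tilde y_{[k]}=y_{[k]}$ near $t_0$. Indeed, the derivatives of order $k$ agree by \eqref{eq:top}, and the lower derivatives agree at $t_0$ by \eqref{eq:low}. The two trajectories thus share $\theta_\ell$ near $t_0$, and they have the same state and velocity at $t_0$. Differentiating \eqref{eq:low} at order $\ell$ gives $\tilde y^{(\ell+1)}(t_0)=y^{(\ell+1)}(t_0)$. The identities of order $\ell+1$ hold for $\tilde x$, so they hold for $x$ at $t_0$. Continuity extends \eqref{eq:low} to all times.

At $\ell=K$, \eqref{eq:top} expresses $u$ almost everywhere as a smooth function of $(t,x)$. The trajectory is therefore smooth.\hfill$\square$

\end{document}
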